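# Provable Acceleration with an Unknown Condition Number: $\log^* n$ Inner Products Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated gradient methods are tuned with the condition number $\kappa$, which is rarely known. Methods that do without it inspect their own progress repeatedly, and it has not been known how much inspection is needed. This paper settles the question for first-order methods that combine gradients linearly and learn about the objective through $r$ scalar measurements, such as inner products and function values. With $n$ gradients, the best rate attainable for all $\kappa$ at once is $\exp\big(-\Theta\big(n/(\sqrt\kappa\,\ln^{(r+1)}n)\big)\big)$, where $\ln^{(k)}$ is the $k$-fold logarithm. Hence $\log^*n\pm O(1)$ measurements are necessary and sufficient for Nesterov's rate. The upper bound holds for all smooth strongly convex functions. The lower bound holds on quadratics, for randomized methods with unlimited memory and exact measurements. We also characterize the rates attainable with no measurements, and show that $\Theta(\log n)$ measurements are required when the budget is not known in advance.

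## 1 Introduction

Momentum is a basic tool for training machine learning models. On a smooth, strongly convex objective with condition number $\kappa$, Nesterov's method reduces the error by $\exp(-\Omega(n/\sqrt\kappa))$ in $n$ steps, and this rate is optimal [1, 2]. Its momentum parameter depends on $\kappa$. A smoothness bound is often easy to compute from the data, but the strong convexity constant usually is not.

One remedy is feedback. The method evaluates a gradient norm, an inner product or a function value, and then restarts or retunes itself [3–9]. The schemes of this kind that we know test their progress at least once per restart. Conjugate gradients uses two inner products per step. When the parameters are distributed across machines, each test is a global synchronization.

The other remedy is an *oblivious* method, whose coefficients are all fixed in advance. Step-size and momentum schedules are of this kind, whether designed by hand or learned on earlier tasks. Arjevani and Shamir [10] showed that without knowledge of $\kappa$, no oblivious method improves on the bound $(1-1/\kappa)^n$ of gradient descent for every $\kappa$. They stated this as a $\widetilde\Omega(\kappa\ln(1/\epsilon))$ barrier. That comparison leaves no room for constant factors, and predetermined restart periods come within a logarithmic factor of acceleration [11]. To our knowledge, neither the true cost of obliviousness nor any lower bound on the amount of feedback has been established. This leaves the following problem:

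> *How much must a first-order method **observe** in order to accelerate when the condition number is unknown?*

We count the real numbers that a method reads from the problem. We measure its performance by its *slowdown*, the factor it loses in the exponent of Nesterov's rate.

### 1.1 Our Contributions

- **A tight trade-off between feedback and speed.** With $n$ gradients and $r$ measurements, the optimal slowdown is $\Theta(\ln^{(r+1)}n)$, until this quantity becomes constant (Theorems 1 and 2). A single gradient norm reduces the slowdown from $\ln n$ to $\ln\ln n$. Constant slowdown takes $\log^*n\pm O(1)$ measurements.

- **The cost of obliviousness.** An oblivious method can gain a constant factor in accuracy every $O(T(\kappa))$ steps, for all $\kappa$, if and only if $\int_1^\infty d\kappa/(\sqrt\kappa\,T(\kappa))<\infty$ (Theorem 3 and Corollary 1). On quadratics with $\kappa\le K$, we find the exact loss relative to Chebyshev iteration for every $K$. It equals $\frac1\pi\ln(16e^2K)+o(1)$ (Theorem 4).

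- **The value of knowing the budget.** If the guarantee must hold at every iteration, slowdown $\rho$ takes $\Theta(\ln n/\rho)$ measurements in the first $n$ steps (Theorem 5).

**Notations.** We write $\ln^{(k)}$ for the $k$-fold logarithm, $\Lambda_i=\ln^{(i+1)}n$, and $\log^*n=\min\{k:\ln^{(k)}n\le1\}$. Let $x_+=\max\{x,0\}$, and let $\delta_\lambda$ be the unit mass at $\lambda$. For a polynomial $Q$ and $\tau\in[0,1]$, put $\|Q\|_\tau=\max_{\tau^2\le\lambda\le1}|Q(\lambda)|$. Vector norms are Euclidean.

## 2 Related Work

**Adaptive acceleration.** Nesterov [3], Lin and Xiao [4], and Fercoq and Qu [6] estimate the strong convexity constant by testing gradient norms. O'Donoghue and Candès [5] restart on a function value or an inner product. Renegar and Grimmer [7] compare parallel copies of a method. Parameter-free methods with optimal gradient complexity appear in [8, 9]. These works count gradients and treat tests as free. If the target accuracy is fixed in advance, a tuned version of FISTA reaches it at the optimal speed without knowing $\kappa$ [12], although deciding when to stop still takes tests.

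**Scheduled restarts.** Dividing a budget among geometrically spaced guesses goes back to Luby, Sinclair and Zuckerman [13]. It is applied to accelerated methods in [11, 14], with logarithmic losses. Our subroutine Sweep is of this type. The new step in our upper bound is the use of one measurement to shrink the number of guesses exponentially.

**Linear solvers with few inner products.** Adaptive Chebyshev iteration [15] estimates the spectrum from occasional inner products. The $s$-step conjugate gradient method [16] groups many inner products into one synchronization. We count the scalars themselves.

**Fast decreasing polynomials.** The limit on how quickly a polynomial can decay away from a point is classical. It was determined up to constants by Ivanov and Totik [17], and sharpened with potential theory by Totik [18]; see also [19]. Our Lemma 1 is a version of this limit for random polynomials, and the construction for Theorem 4 uses the same methods. Altschuler and Parrilo [20] use potential theory to analyze random step sizes when $\kappa$ is known. Our main lower bound combines Lemma 1 with a layered random spectrum that neutralizes the measurements one at a time, in the spirit of round elimination [21].

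## 3 Preliminary

### 3.1 Problem Formulation

The smoothness constant is known and normalized to one. Let $\mathcal F_\kappa$ be the class of $1$-smooth, $\kappa^{-1}$-strongly convex functions in any finite dimension. Let $\mathcal Q_\kappa\subset\mathcal F_\kappa$ be its quadratics. The minimizer is $x^*$ and the starting point is $x_0\ne x^*$.

**Methods.** A method queries points $x_t\in x_0+\operatorname{span}\{g_0,\dots,g_{t-1}\}$, where $g_t=\nabla f(x_t)$. After $t$ gradients it reports a point $\hat x_t\in x_0+\operatorname{span}\{g_0,\dots,g_{t-1}\}$. It specifies each point by its coefficients.

**Measurements.** At any moment the method may request a *measurement*. This is one real number
$$\sum_{j,k}a_{jk}\langle g_j,g_k\rangle+\sum_j b_jf(x_j),$$
where the sums run over the points queried so far. All coefficients and all timing decisions are measurable functions of a random seed, the norm $\|g_0\|$, and the answers to earlier measurements. Memory and arithmetic are unlimited. A method is *oblivious* if it takes no measurements.

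The model includes momentum schedules, adaptive restarts, line searches, conjugate gradients and L-BFGS. It excludes methods that inspect individual coordinates.

**Slowdown.** Let $\operatorname{err}_t(f)=\|\hat x_t-x^*\|/\|x_0-x^*\|$. A method has *slowdown $\rho$ at time $t$* if
$$\mathbb E\operatorname{err}_t(f)\le A\kappa^p\exp\Big(-\frac{t}{\rho\sqrt\kappa}\Big)\qquad\text{for all }\kappa\ge1\text{ and }f\in\mathcal F_\kappa. \tag{1}$$
Here $A\ge1$ and $p\ge0$ are fixed constants. Our upper bounds use $A=e$ and $p=2$, and our lower bounds hold for every choice. Because of the prefactor, it does not matter whether error is measured by distance, gradient norm or the square root of the function gap.

### 3.2 A Restart Method with Few Measurements

We use three subroutines.

- $\mathrm{Block}(v)$, for $v\ge1$, runs $\lfloor2ev\rfloor$ steps of Nesterov's method for convex functions, started afresh from the current point (see Appendix B.1).
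- $\mathrm{Sweep}(\alpha,B,t)$ runs $\mathrm{Block}(2^j\alpha)$ exactly $\lfloor t/(2eB\,2^j\alpha)\rfloor$ times, for each $j=1,\dots,B$.
- $\mathrm{Locate}(\theta)$ measures $\|\nabla f(x)\|^2$ at the current point $x$. It sets $\ell=\big(\ln(\|g_0\|/\|\nabla f(x)\|)\big)_+$ and returns the least $\alpha\ge1$ with $\alpha(1+\ell+2\ln\alpha)\ge\theta$. If $\nabla f(x)=0$, the method stays at $x$.

> **Algorithm 1** (budget of $n$ gradients and $r$ measurements)
>
> 1. Set $\alpha_0=1$, and $B_i=\lceil3\Lambda_i\rceil$ for $0\le i\le r$.
> 2. For $i=0,\dots,r-1$: run $\mathrm{Sweep}(\alpha_i,B_i,n/\Lambda_i)$, then set $\alpha_{i+1}=\mathrm{Locate}\big(n/(132\Lambda_i^2)\big)$.
> 3. Run $\mathrm{Sweep}(\alpha_r,B_r,n/2)$ and return the current point.

### 3.3 Connection to a Polynomial Problem

For a finitely supported probability measure $\mu=\sum_jm_j\delta_{\lambda_j}$ on $(0,1]$, define
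$$f_\mu(x)=\sum_j\Big(\tfrac12\lambda_jx(j)^2-\sqrt{m_j}\,x(j)\Big),\qquad x_0=0.$$
Then $\|g_0\|=1$ for every $\mu$.

**Proposition 1 (Polynomial Form).** *Run a method on $f_\mu$. A measurement taken after $t$ gradients equals $\int Q\,d\mu$ for a polynomial $Q$ of degree at most $2t$. The point $\hat x_t$ has a residual polynomial $P$, with $\deg P\le t$ and $P(0)=1$, such that*
$$\operatorname{err}_t(f_\mu)\ge\frac1\kappa\Big(\int P^2d\mu\Big)^{1/2}\quad\text{if }\operatorname{supp}\mu\subset[1/\kappa,1],\qquad \operatorname{err}_t(f_{\delta_\lambda})=|P(\lambda)|.$$
*Both $Q$ and $P$ are determined by the seed and the earlier answers.*

The following inequality limits the total accuracy that a residual polynomial can deliver across condition numbers.

**Lemma 1 (Area Inequality; cf. [17, 18]).** *Let $P$ be a random real polynomial with $\deg P\le n$ and $P(0)=1$. Put $G(\kappa)=\big(-\ln\sup_{1/\kappa\le\lambda\le1}\mathbb E|P(\lambda)|\big)_+$. Then*
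$$\int_1^\infty G(\kappa)\,d\sqrt\kappa\;\le\;\int_1^\infty G(\kappa)\,d\sqrt{\kappa-1}\;\le\;\pi n.$$

## 4 Main Results

We first give matching bounds for a known budget. We then examine oblivious methods in detail, and finally remove the knowledge of the budget.

### 4.1 Performance Bounds

**Theorem 1 (Upper Bound).** *Let $r\ge0$ and suppose $\Lambda_r=\ln^{(r+1)}n\ge3$. Algorithm 1 uses at most $n$ gradients and $r$ measurements. For every $\kappa\ge1$ and $f\in\mathcal F_\kappa$,*
$$\operatorname{err}_n(f)\le e\kappa^2\exp\Big(-\frac{n}{88\,\Lambda_r\sqrt\kappa}\Big).$$

*Remark 1.* One gradient norm cannot identify $\kappa$, but it can discard most candidates. If $\kappa$ were much smaller than the observed progress suggests, the last sweep would have made more progress. If $\kappa$ is much larger, the progress already made meets the target. After a sweep over $B$ guesses, only $O(\ln B)$ guesses lie between these two cases.

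The next theorem shows that no other use of the measurements does better.

**Theorem 2 (Lower Bound).** *There is an absolute constant $C_0$ with the following property. Let $r\ge0$ and $\Lambda_r\ge C_0$. For every randomized method with $n$ gradients and $r$ measurements, there are $\kappa\le n$ and $f\in\mathcal Q_\kappa$ such that, with probability at least $3/4$,*
$$\operatorname{err}_n(f)\ge e^{\sqrt n/4}\exp\Big(-\frac{256\,n}{\Lambda_r\sqrt\kappa}\Big).$$

For large $n$, the factor $e^{\sqrt n/4}$ dominates the prefactor in (1). The optimal slowdown therefore lies between $\Lambda_r/256$ and $88\Lambda_r$, with constants that do not depend on $r$.

*Remark 2 (Constant Slowdown).* Taking the largest $r$ with $\Lambda_r\ge3$ gives slowdown at most $88e^3$ with fewer than $\log^*n$ measurements. Conversely, bounded slowdown forces $\Lambda_r=O(1)$, that is, $r\ge\log^*n-O(1)$.

*Remark 3 (Exact Answers).* A measurement has infinite precision, so counting bits does not prove Theorem 2. Our instance has $r+1$ spectral layers with random and rapidly decreasing weights. The randomness in the first $i$ layers hides all deeper layers from the first $i$ measurements. The last layer determines $\kappa$ and stays hidden.

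### 4.2 The Effects of Obliviousness

For $r=0$ we can describe all attainable guarantees up to a constant factor. Suppose the $j$-th factor of $e$ in accuracy is required up to condition number $\kappa_j$. Then these requirements must be paid for separately.

**Theorem 3 (Oblivious Methods).** *Let $\kappa_1\ge\dots\ge\kappa_m\ge1$.*

1. *There is a deterministic oblivious method with at most $2e\sum_j\sqrt{\kappa_j}$ gradients whose error is at most $e^{-j}$ on $\mathcal F_{\kappa_j}$, for every $j$.*
2. *Any randomized oblivious method whose expected error is at most $e^{-j}$ on $\mathcal Q_{\kappa_j}$, for every $j$, needs a budget of at least $\frac1\pi\sum_j\sqrt{\kappa_j-1}$ gradients.*

**Corollary 1.** *Let $T:[1,\infty)\to(0,\infty)$ be nondecreasing. There exist an oblivious method and constants $A,p,C$ with $\mathbb E\operatorname{err}_t(f)\le A\kappa^pe^{-t/(CT(\kappa))}$ for all $t$, $\kappa$ and $f\in\mathcal F_\kappa$ if and only if*
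$$\int_1^\infty\frac{d\kappa}{\sqrt\kappa\,T(\kappa)}<\infty.$$

Thus growth of order $\sqrt\kappa\ln\kappa$ is unattainable, while $\sqrt\kappa\ln\kappa\,(\ln\ln\kappa)^2$ is attainable.

*Remark 4.* Gradient descent with unit step has $G(\kappa)=-n\ln(1-1/\kappa)$, for which the second integral in Lemma 1 equals $\pi n$. This explains why it cannot be improved for all $\kappa$ at once [10]. Giving up a constant factor at small $\kappa$ frees enough area to come close to acceleration at every large $\kappa$.

On quadratics the loss can be computed exactly. When $\kappa$ is known, the best exponential rate is that of Chebyshev iteration,
$$\gamma(\kappa)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Call an oblivious method *$\rho$-competitive up to $K$* if
$$\liminf_{t\to\infty}\,-\frac1t\ln\sup_{f\in\mathcal Q_\kappa}\mathbb E\operatorname{err}_t(f)\ge\frac{\gamma(\kappa)}\rho\qquad\text{for all }1<\kappa\le K.$$

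**Theorem 4 (Exact Price on Quadratics).** *For every $K>1$, the least such $\rho$ is*
$$\rho_K=\frac{2}{\pi\gamma(K)}\int_0^{\pi/2}\gamma\big(1+(K-1)\sin^2\varphi\big)\,d\varphi.$$
*It is attained by gradient descent with a fixed sequence of step sizes. As $K\to\infty$, $\rho_K=\frac1\pi\ln(16e^2K)+o(1)$.*

For example, knowing only that $\kappa\le10^6$ costs a factor of about $5.9$.

### 4.3 On the Role of the Budget

Algorithm 1 uses $n$ to place its measurements. A method that may be interrupted at any time needs far more feedback.

**Theorem 5 (Anytime Methods).**

1. *For every integer $B\ge1$ there is a deterministic method that has slowdown $264B$ at every time $t$ and takes at most $(\log_2t)/B$ measurements in its first $t$ steps.*
2. *Let $\rho\ge1$ and $n\ge n_0(A,p)$. Suppose a randomized method has slowdown $\rho$ at every time $t\le n$. Then on some $f\in\mathcal Q_2$, the expected number of times $t\le n$ at which it measures is at least $\frac12\lfloor\ln n/(30\rho)\rfloor$.*

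Part 2 holds even if the method takes arbitrarily many measurements at each of these times. For constant slowdown, not knowing the budget raises the required feedback from $\log^*n$ to $\log n$.

## 5 Conclusions

We determined how much feedback is needed to accelerate without the condition number. With a known budget, each measurement replaces the slowdown by its logarithm, and this is optimal. Without a known budget, the product of the slowdown and the number of measurements must be logarithmic. With no feedback, an integral test describes the attainable rates. The results assume a known smoothness bound and methods that move in the span of their gradients. Apart from those in Lemma 1 and Theorem 4, the constants are not optimized.

# Appendix

## A Proofs for Section 3.3

### A.1 Proof of Proposition 1

Let $H=\operatorname{diag}(\lambda_j)$ and $b=(\sqrt{m_j})_j$, so that $\nabla f_\mu(x)=Hx-b$. By induction, $x_t=q_t(H)b$ and $g_t=(Hq_t(H)-I)b$. Here $\deg q_t<t$, and $q_t$ depends only on the method's coefficients. Hence
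$$\langle g_j,g_k\rangle=\int(1-\lambda q_j)(1-\lambda q_k)\,d\mu,\qquad f_\mu(x_j)=\int\big(\tfrac12\lambda q_j^2-q_j\big)\,d\mu,$$
which gives the form of a measurement.

Write $\hat x_t=q(H)b$ and $P=1-\lambda q$. Then $x^*=H^{-1}b$ and $\hat x_t-x^*=-H^{-1}P(H)b$. The error formulas follow from $I\preceq H^{-1}\preceq\kappa I$ and $\|b\|=1$. ∎

### A.2 Proof of Lemma 1

For $K>1$, let $\omega_K$ be the arcsine law on $[1,K]$. It is the law of $u=\frac{K+1}2-\frac{K-1}2\cos\varphi$ for a uniform angle $\varphi$.

Given $z\in\mathbb C$, choose $|\zeta|\ge1$ with $\frac{K+1}2-z=\frac{K-1}4(\zeta+\zeta^{-1})$. Then
$$u-z=\tfrac{K-1}4\,\zeta\,(1-e^{\mathrm i\varphi}/\zeta)(1-e^{-\mathrm i\varphi}/\zeta),$$
so $\int\ln|u-z|\,d\omega_K=\ln\frac{K-1}4+\ln|\zeta|$. We have $|\zeta|=1$ for $z\in[1,K]$, and $\zeta=e^{\gamma(K)}$ for $z=0$. Therefore
$$\int\ln|1-z/u|\,d\omega_K(u)\ge-\gamma(K),\qquad\text{with equality for }z\in[1,K]. \tag{2}$$
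Since $P(1/u)$ is a product of at most $n$ factors $1-z/u$, we get $\int\ln|P(1/u)|\,d\omega_K\ge-n\gamma(K)$.

The function $G$ is nonincreasing. Fix $K>1$ with $G(K)>0$; if there is none, the lemma is trivial. For $u\le K$, Jensen's inequality gives $\mathbb E\ln|P(1/u)|\le-G(u)$. Fubini's theorem applies because $\mathbb E(\ln|P(1/u)|)_+\le\mathbb E|P(1/u)|\le1$. Thus
$$\int G\,d\omega_K\le n\gamma(K). \tag{3}$$
Next,
$$d\omega_K=\frac2\pi\frac{d\sqrt{u-1}}{\sqrt{K-u}}\ge\frac2\pi\frac{d\sqrt{u-1}}{\sqrt{K-1}},\qquad \gamma(K)=2\operatorname{arsinh}\frac1{\sqrt{K-1}}\le\frac2{\sqrt{K-1}}.$$
So $\int_1^KG\,d\sqrt{u-1}\le\pi n$. Letting $K$ increase to $\sup\{u:G(u)>0\}$ proves the second inequality of the lemma. The first holds because $d\sqrt u\le d\sqrt{u-1}$. ∎

## B Analysis for Upper Bound (Theorem 1)

Fix $f\in\mathcal F_\kappa$ and write $s=\sqrt\kappa$. The *gain* at the current point $x$ is $D=\ln(\|x_0-x^*\|/\|x-x^*\|)$.

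### B.1 Blocks and Sweeps

A block starts from $u_0=z_0=x$. With $a_k=2/(k+2)$, it iterates
$$y_k=(1-a_k)u_k+a_kz_k,\qquad z_{k+1}=z_k-\frac{\nabla f(y_k)}{a_k},\qquad u_{k+1}=(1-a_k)u_k+a_kz_{k+1},$$
and returns its last $u_k$.

**Lemma 2.** *$\mathrm{Block}(v)$ never decreases $D$, and increases it by at least $1$ if $s\le v$. $\mathrm{Sweep}(\alpha,B,t)$ uses at most $t$ gradients and never decreases $D$. If $\alpha\le s\le2^B\alpha$, it increases $D$ by at least $t/(11Bs)-1$.*

*Proof.* We recall the standard argument [22]. Put $g=\nabla f(y_k)$ and $\Delta_k=f(u_k)-f(x^*)$. Since $u_{k+1}=y_k-g$, smoothness and convexity give
$$\Delta_{k+1}\le(1-a_k)\Delta_k+a_k\langle g,z_k-x^*\rangle-\tfrac12\|g\|^2.$$
Equivalently,
$$\frac{\Delta_{k+1}}{a_k^2}+\frac12\|z_{k+1}-x^*\|^2\le\frac{1-a_k}{a_k^2}\Delta_k+\frac12\|z_k-x^*\|^2.$$
We have $a_0=1$ and $(1-a_k)/a_k^2\le1/a_{k-1}^2$, so the left side is at most $\frac12\|x-x^*\|^2$ for all $k$.

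Each $u_m$ is a convex combination of the $z_k$, so $\|u_m-x^*\|\le\|x-x^*\|$. Also $\Delta_m\le2\|x-x^*\|^2/(m+1)^2$. Strong convexity then gives $\|u_m-x^*\|\le\frac{2s}{m+1}\|x-x^*\|$. For $m=\lfloor2ev\rfloor$ and $s\le v$, this factor is at most $1/e$.

In a sweep, each of the $B$ scales costs at most $t/B$ gradients. If $\alpha\le s\le2^B\alpha$, some scale $2^j\alpha$ lies in $[s,2s]$. It is run at least $t/(4eBs)-1$ times, and $4e<11$. ∎

### B.2 Reading One Gradient Norm

**Lemma 3.** *Let $\alpha=\mathrm{Locate}(\theta)$ be computed at a point with gain $D\ge0$.*

1. *If $D\ge3\theta/s-1-4\ln s$, then $s\ge\alpha$.*
2. *If $s>2^B\alpha$ for some $B\ge0$, then $D\ge2^B\theta/s-1-4\ln s$.*

*Proof.* At every point, $\|x-x^*\|/\kappa\le\|\nabla f(x)\|\le\|x-x^*\|$. Together with $D\ge0$, this gives $|D-\ell|\le2\ln s$. Put $h(v)=v(1+\ell+2\ln v)$.

In case 1, $3\theta\le s(1+\ell+6\ln s)\le3h(s)$. So $s\ge\alpha$ by the definition of $\alpha$.

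In case 2, $h(v)/v$ is increasing, so $h(s)\ge2^Bh(\alpha)\ge2^B\theta$. Finally, $D\ge\ell-2\ln s=h(s)/s-1-4\ln s$. ∎

### B.3 Proof of Theorem 1

We have $\Lambda_{i-1}=e^{\Lambda_i}\ge2\Lambda_i$. For $r\ge1$, step 2 therefore costs at most
$$\sum_{i<r}\Big(\frac n{\Lambda_i}+1\Big)\le\frac{4n}{\Lambda_{r-1}}\le\frac{4n}{e^3}\le\frac n2$$
gradients. So the budget is respected. Note also that $B_i\le4\Lambda_i$, $2^{B_0}\ge n$ and $2^{B_{i+1}}\ge\Lambda_i^2$.

The gain never decreases, so it suffices to show that at some moment
$$D\ge\frac{n}{88\Lambda_rs}-1-4\ln s. \tag{4}$$
If $s>2^{B_0}$, this holds at the start. Otherwise $s\in[\alpha_0,2^{B_0}\alpha_0]$.

Suppose that $s\in[\alpha_i,2^{B_i}\alpha_i]$ for some $i<r$, and put $\theta=n/(132\Lambda_i^2)$. After sweep $i$, Lemma 2 gives
$$D\ge\frac{n}{44\Lambda_i^2s}-1=\frac{3\theta}s-1.$$
Hence $s\ge\alpha_{i+1}$ by Lemma 3(1). If $s>2^{B_{i+1}}\alpha_{i+1}$, Lemma 3(2) gives $D\ge n/(132s)-1-4\ln s$. This implies (4), because $\Lambda_r\ge3$. Otherwise $s\in[\alpha_{i+1},2^{B_{i+1}}\alpha_{i+1}]$.

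By induction, either (4) holds before the last sweep, or $s\in[\alpha_r,2^{B_r}\alpha_r]$. In the second case the last sweep gains at least $n/(22B_rs)-1$, which gives (4). ∎

## C Analysis for Lower Bound (Theorem 2)

Throughout, $C_0$ is sufficiently large. In particular $n$ is large and $r\le n$.

### C.1 Flatness at a Random Scale

**Lemma 4.** *Let $Q$ be a real polynomial of degree at most $k$. Let $\ln\tau$ be uniform on an interval of length $l$ in $(-\infty,0]$. For every $x>0$,*
$$\Pr\big(\|Q\|_0>e^{x\tau}\|Q\|_\tau\big)\le\frac{\pi k}{lx}.$$

*Proof.* Assume $Q\ne0$, and let $\lambda_*$ maximize $|Q|$ on $[0,1]$. Apply Lemma 1 to
$$P(\lambda)=\frac{Q(\lambda_*+(1-\lambda_*)\lambda)}{Q(\lambda_*)}.$$
The affine map in the numerator sends $[\tau^2,1]$ into itself, so $G(\tau^{-2})\ge\ln(\|Q\|_0/\|Q\|_\tau)$. Hence
$$\int_0^1\ln\frac{\|Q\|_0}{\|Q\|_\tau}\,\frac{d\tau}{\tau^2}\le\pi k.$$
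The density of $\tau$ is $1/(l\tau)$ on its support. So the nonnegative variable $\tau^{-1}\ln(\|Q\|_0/\|Q\|_\tau)$ has mean at most $\pi k/l$. Markov's inequality completes the proof. ∎

### C.2 The Random Instance

**Scales.** Let $R_0=\sqrt n$ and $R_i=\sqrt{\ln R_{i-1}}$ for $1\le i\le r$. By induction $\ln R_i\ge\Lambda_i/4$, since $\frac12(\Lambda_i-\ln4)\ge\Lambda_i/4$. We may therefore assume $R_r\ge10^3$. As $R_{i-1}=e^{R_i^2}$,
$$\sqrt{R_{i-1}}\ge4R_i,\qquad\sum_{i=1}^r\frac{8\pi}{R_i}\le0.06. \tag{5}$$

Let $U_1,\dots,U_{r+1}$ be independent and uniform on $[0,1]$. Put
$$\tau_0=1,\qquad\tau_i=\tau_{i-1}R_{i-1}^{-U_i/2}\ \ (1\le i\le r+1),\qquad\sigma_i=\frac{\tau_i}{R_i}\ \ (0\le i\le r).$$
Then $\tau_i\ge\sigma_{i-1}\sqrt{R_{i-1}}$, and so
$$\sigma_0=n^{-1/2},\qquad\sigma_i\ge4\sigma_{i-1},\qquad\tau_{r+1}\ge\sigma_r\ln R_r\ge n^{-1/2}. \tag{6}$$

**Layers.** For $1\le i\le r+1$, let $Z_i$ consist of $M=8n^2+1$ equally spaced points from $\tau_i^2$ to $1$. By the Markov brothers' inequality, a polynomial of degree $k$ on an interval of length $h$ satisfies $\max|Q'|\le2k^2\max|Q|/h$. Hence
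$$\max_{z\in Z_i}|Q(z)|\ge\tfrac12\|Q\|_{\tau_i}\qquad\text{whenever }\deg Q\le2n. \tag{7}$$
Attach an independent standard Gaussian $\xi_{i,z}$ to each grid position. Define
$$w_i=e^{-n\sigma_{i-1}},\qquad\mu_i=w_i\sum_{z\in Z_i}\Big(1+\frac{\xi_{i,z}}n\Big)\delta_z,\qquad\mu=c\,\delta_1+\sum_{i=1}^{r+1}\mu_i,$$
where $c$ makes the total mass one. Note that $e^{-\sqrt n}=w_1\ge w_2\ge\cdots$.

Call the draw *valid* if all $|\xi_{i,z}|\le n/2$. This has probability at least $0.99$. For a valid draw, $\mu$ is a probability measure, and $f_\mu\in\mathcal Q_\kappa$ with $\kappa=\tau_{r+1}^{-2}\le n$.

**Experiments.** Fix the seed of the method, and pad it to exactly $r$ measurements. Regard it as defined on every sequence of real answers, extending it arbitrarily where necessary. By Proposition 1, it asks adaptively for the integrals of polynomials $Q_1,\dots,Q_r$ of degree at most $2n$. It then outputs a residual polynomial $P$.

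Since $\mu$ has mass one, we may replace each $Q_i$ by $Q_i-Q_i(1)$. The term $c\,\delta_1$ then contributes nothing.

In *experiment $j$*, all random variables are drawn as above, but the query $Q$ is answered by $\int Q\,d(\mu_1+\dots+\mu_j)$. For a valid draw, experiment $r+1$ is the true run on $f_\mu$.

### C.3 Masking the Deeper Layers

Given the scales, the standard deviation of $\int Q\,d(\mu_1+\dots+\mu_i)$ is the Hilbert seminorm
$$N_i(Q)=\frac1n\Big(\sum_{j\le i}w_j^2\sum_{z\in Z_j}Q(z)^2\Big)^{1/2}.$$
It is nondecreasing in $i$, and (7) gives $w_i\|Q\|_{\tau_i}\le2nN_i(Q)$.

Let $V_i=\operatorname{span}\{Q_1,\dots,Q_i\}$ and $\varepsilon=(2n+2)e^{-\sqrt n}\le1$. Say that *step $i$ is masked* if
$$w_{i+1}\|Q\|_0\le\varepsilon N_i(Q)\qquad\text{for all }Q\in V_i. \tag{8}$$
This condition depends only on $\tau_1,\dots,\tau_i$ and the first $i-1$ answers. Step $0$ is masked, because $V_0=\{0\}$.

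**Lemma 5.** *Let $1\le i\le r$, and suppose step $i-1$ is masked. Let $\widetilde Q_i\in Q_i+V_{i-1}$ be $N_{i-1}$-orthogonal to $V_{i-1}$. If $\|\widetilde Q_i\|_0\le e^{n\sigma_i/2}\|\widetilde Q_i\|_{\tau_i}$, then step $i$ is masked.*

*Proof.* Write $Q\in V_i$ as $a\widetilde Q_i+q$ with $q\in V_{i-1}$. Orthogonality gives $N_{i-1}(q)\le N_{i-1}(Q)\le N_i(Q)$. By (8) at step $i-1$, we have $w_i\|q\|_0\le N_i(Q)$. Therefore
$$w_i\|a\widetilde Q_i\|_{\tau_i}\le w_i\|Q\|_{\tau_i}+w_i\|q\|_0\le(2n+1)N_i(Q).$$
The hypothesis and the triangle inequality give
$$w_i\|Q\|_0\le(2n+2)e^{n\sigma_i/2}N_i(Q).$$
By (6), $w_{i+1}/w_i\le e^{-3n\sigma_i/4}$ and $n\sigma_i/4\ge\sqrt n$. This proves (8). ∎

In every experiment, *halt* the interaction just before answering the first unmasked step. Let $Y_i$ consist of all the scales, together with those of the first $i$ answers that were given before halting.

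**Lemma 6.** *For $0\le i\le r$, the laws of $Y_i$ in experiments $i$ and $r+1$ are within total variation distance $\beta=\sqrt r\,(r+1)M\varepsilon$.*

*Proof.* Condition on the scales and on the signed measure $\eta=\sum_{j>i}\mu_j$. Its total variation is at most $w_{i+1}W$, where
$$W=\sum_{j>i}\sum_{z\in Z_j}|1+\xi_{j,z}/n|,\qquad\mathbb EW\le2(r+1)M.$$
Let $\xi$ collect the Gaussians of layers $1,\dots,i$. In experiment $i$, the answer to $Q$ is $m(Q)+\langle v(Q),\xi\rangle$, where $m$ and $v$ are linear and $\|v(Q)\|=N_i(Q)$. Experiment $r+1$ adds $\int Q\,d\eta$ to this answer.

Fix $k\le i$ and a history of $k-1$ answers after which step $k$ is answered. This history determines $Q_1,\dots,Q_k$. Write
$$Q_k=Q^\perp+\sum_{j<k}c_jQ_j,\qquad v(Q^\perp)\perp v(Q_j)\ \text{ for all }j<k.$$
Given the history, the component of $\xi$ orthogonal to $v(Q_1),\dots,v(Q_{k-1})$ is still standard Gaussian. This follows by induction, because each direction is chosen using only earlier answers.

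So in both experiments the $k$-th answer is conditionally Gaussian with variance $N_i(Q^\perp)^2$. The two conditional means differ by $\int Q^\perp d\eta$. Step $k$ is masked, so
$$\Big|\int Q^\perp d\eta\Big|\le Ww_{k+1}\|Q^\perp\|_0\le W\varepsilon N_k(Q^\perp)\le W\varepsilon N_i(Q^\perp).$$
The conditional relative entropy is thus at most $(W\varepsilon)^2/2$. If the variance is zero, the two answers coincide.

The chain rule and Pinsker's inequality bound the total variation distance by $\sqrt r\,W\varepsilon/2$. Averaging over the conditioning proves the lemma. ∎

### C.4 Proof of Theorem 2

**The interaction rarely halts.** Halting at step $i$ is an event determined by $Y_{i-1}$. Consider experiment $i-1$. There, the first $i-1$ answers, the masking of earlier steps, and $\widetilde Q_i$ depend only on $U_1,\dots,U_{i-1}$ and the Gaussians of layers below $i$. They are therefore independent of $U_i$.

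Apply Lemma 4 conditionally, with $k=2n$, $l=\frac12\ln R_{i-1}=\frac12R_i^2$ and $x=n/(2R_i)$. The hypothesis of Lemma 5 fails with probability at most $8\pi/R_i$. By Lemma 6 and (5), experiment $r+1$ halts with probability at most $0.06+r\beta$.

**The output misses the last layer.** Write $\tau=\tau_{r+1}$. Consider the event that there is no halt and
$$\|P\|_\tau<\exp\Big(-\frac{20\pi n\tau}{\ln R_r}\Big). \tag{9}$$
It is determined by $Y_r$. In experiment $r$, the polynomial $P$ and the absence of a halt are independent of $U_{r+1}$. Also $\|P\|_0\ge P(0)=1$. Lemma 4, with $k=n$ and $l=\frac12\ln R_r$, bounds the probability of the event by $0.1$. In experiment $r+1$ its probability is at most $0.1+\beta$.

**Conclusion.** For large $n$ we have $(r+1)\beta\le0.01$. So with probability at least $3/4$, the draw is valid, there is no halt, and (9) fails. On this event, Proposition 1 and (7) give
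$$\operatorname{err}_n(f_\mu)\ge\frac1\kappa\sqrt{\frac{w_{r+1}}2}\,\frac{\|P\|_\tau}2\ge\frac1{3n}\exp\Big(-\frac{n\sigma_r}2-\frac{20\pi n\tau}{\ln R_r}\Big).$$
By (6),
$$-\frac{n\sigma_r}2=\frac{n\sigma_r}2-n\sigma_r\ge\frac{\sqrt n}2-\frac{n\tau}{\ln R_r}.$$
Now use $3n\le e^{\sqrt n/4}$, $20\pi+1\le64$, $\ln R_r\ge\Lambda_r/4$ and $\tau=\kappa^{-1/2}$. This yields the bound in the theorem.

The law of the instance does not depend on the seed. Averaging over the seed therefore gives one valid instance on which the bound holds with probability at least $3/4$. ∎

## D Proofs for Section 4.2

### D.1 Proof of Theorem 3

For part 1, run $\mathrm{Block}(\sqrt{\kappa_j})$ for $j=1,\dots,m$. On $\mathcal F_{\kappa_j}$, each of the first $j$ blocks gains at least one, and no block loses anything (Lemma 2).

For part 2, apply the method to the functions $f_{\delta_\lambda}$. The law of its residual polynomial does not depend on $\lambda$, and $G(\kappa)\ge\#\{j:\kappa_j\ge\kappa\}$. Lemma 1 gives $\sum_j\sqrt{\kappa_j-1}\le\pi n$. ∎

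### D.2 Proof of Corollary 1

If such a method exists, Lemma 1 gives, for all $t$ and $K$,
$$\int_1^K\Big(\frac{t}{CT(\kappa)}-\ln(A\kappa^p)\Big)d\sqrt\kappa\le\pi t.$$
Divide by $t$, let $t\to\infty$, and then let $K\to\infty$. This shows that the integral is finite.

Conversely, suppose the integral is finite. By monotonicity, $S=\sum_{j\ge1}2^j/T(4^{j-1})<\infty$. A phase with budget $b$ runs $\mathrm{Block}(2^j)$ exactly $\lfloor b/(2eS\,T(4^{j-1}))\rfloor$ times, for each $j\ge1$. It costs at most $b$ gradients. For $\kappa\in[4^{j-1},4^j]$, it gains at least $b/(2eS\,T(\kappa))-1$.

Run phases with budgets $1,2,4,\dots$, and report the end of the last completed phase. By any time $t\ge1$, a phase with budget at least $t/4$ is complete. So the error is at most $e\cdot\exp(-t/(8eS\,T(\kappa)))$. ∎

### D.3 Proof of Theorem 4

Note that $\rho_K=\int\gamma\,d\omega_K/\gamma(K)$.

**Lower bound.** Let $G_t$ be the function of Lemma 1 for a $\rho$-competitive method at time $t$. For large $t$ we have $G_t(K)>0$, so (3) applies. Fatou's lemma gives $\rho^{-1}\int\gamma\,d\omega_K\le\gamma(K)$.

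**A measure with the required rate.** Put $a=1/K$. For a finite measure $\nu$ on $[a,1]$, define
$$\mathcal R_\nu(\lambda)=-\int\ln|1-\lambda/z|\,d\nu(z).$$
We construct $\nu\ge0$ with $\mathcal R_\nu(\lambda)=\gamma(1/\lambda)$ on $[a,1]$.

Write $\lambda(\varphi)=\frac{1+a}2-\frac{1-a}2\cos\varphi$. For $y\ge0$, set
$$v_y=\sqrt{\frac{y+a}{y+1}},\qquad q_y=\frac{1-v_y}{1+v_y}.$$
Then $q_0=e^{-\gamma(K)}$. Direct expansion gives
$$\lambda(\varphi)+y=\frac{1-a}{4q_y}|1-q_ye^{\mathrm i\varphi}|^2,\qquad y=\frac{1-a}{4q_yq_0}(1-q_yq_0)(q_0-q_y),$$
$$|\lambda(\varphi)-\lambda(\psi)|=\frac{1-a}4\,|1-e^{\mathrm i(\varphi-\psi)}|\,|1-e^{\mathrm i(\varphi+\psi)}|.$$

For $0\le q<1$, let $\Pi_q$ be the law of $\lambda(\varphi)$ when $\varphi$ has the Poisson density $\frac{1-q^2}{2\pi|1-qe^{\mathrm i\varphi}|^2}$. Under this density, the mean of $\ln|1-ce^{\mathrm i\varphi}|$ is $\ln|1-cq|$ for $|c|\le1$. Hence
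$$\mathcal R_{\Pi_q}(\lambda(\psi))=\ln\frac{(1-qq_0)^2}{q_0|1-qe^{\mathrm i\psi}|^2}.$$
In particular, on $[a,1]$ and for $y>0$,
$$\mathcal R_{\Pi_0}=2\operatorname{artanh}v_0,\qquad\mathcal R_{\Pi_{q_y}}(\lambda)=2\operatorname{artanh}\frac{v_0}{v_y}-\ln\Big(1+\frac\lambda y\Big).$$

Put $c_y=\operatorname{artanh}(v_0/v_y)/\operatorname{artanh}v_0$ and $\nu_y=c_y\Pi_0-\Pi_{q_y}$. Then $\mathcal R_{\nu_y}(\lambda)=\ln(1+\lambda/y)$. Moreover $\nu_y\ge0$, because convexity of $\operatorname{artanh}$ gives
$$c_y\ge\frac1{v_y}=\frac{1+q_y}{1-q_y}\ge\frac{d\Pi_{q_y}}{d\Pi_0}.$$

Define
$$\nu=\delta_1+\frac1\pi\int_0^\infty\frac{\nu_y\,dy}{\sqrt y\,(1+y)}.$$
This measure is finite, since $c_y=O(\ln(1/y))$ near zero and $c_y$ is bounded at infinity. The kernel of $\mathcal R$ is bounded below on $[a,1]^2$, so integrals may be interchanged. Using $\int_0^\infty\frac{\ln(1+\lambda/x^2)}{1+x^2}dx=\pi\ln(1+\sqrt\lambda)$, we obtain
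$$\mathcal R_\nu(\lambda)=-\ln(1-\lambda)+2\ln(1+\sqrt\lambda)=\gamma(1/\lambda).$$
Integrate this identity over $1/\lambda\sim\omega_K$. The equality case of (2) shows that $\nu$ has total mass $\rho_K$.

**The step sizes.** Choose $z_1,z_2,\dots\in[a,1]$ whose empirical distributions converge weakly to $\nu/\rho_K$. Gradient descent with steps $1/z_t$ has residual $P_t(\lambda)=\prod_{j\le t}(1-\lambda/z_j)$. Its error on $\mathcal Q_\kappa$ is at most $\max_{[1/\kappa,1]}|P_t|$.

Let $\lambda_t$ be a maximizer, and pass to any subsequence with $\lambda_t\to\lambda$. Truncating $\ln|1-\lambda/z|$ from below makes it uniformly continuous. Weak convergence, followed by removal of the truncation, gives
$$\limsup\frac1t\ln|P_t(\lambda_t)|\le-\frac{\mathcal R_\nu(\lambda)}{\rho_K}\le-\frac{\gamma(\kappa)}{\rho_K}.$$
So the method is $\rho_K$-competitive.

**Asymptotics.** Let $x=(K-1)^{-1/2}$. Then $\rho_K=2I(x)/(\pi\operatorname{arsinh}x)$, where $I(x)=\int_0^{\pi/2}\operatorname{arsinh}(x/\sin\varphi)\,d\varphi$. The standard expansion of the complete elliptic integral gives
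$$I'(x)=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{x^2+\sin^2\varphi}}=\ln\frac4x+o(1).$$
Thus $I(x)=x(\ln(4/x)+1+o(1))$, which proves the stated expansion. ∎

## E Proofs for Section 4.3

### E.1 Proof of Theorem 5, Part 1

Let $\rho_0=22(B+2)$. Phase $k=0,1,\dots$ is allotted $2^k+1$ gradients. If $B$ divides $k$, the phase begins by setting $\alpha=\mathrm{Locate}(2^k/(4\rho_0))$. For $k=0$ this needs no measurement, since $\ell=0$. The phase then runs $\mathrm{Sweep}(\alpha,B+2,2^k)$ and spends any unused gradients idly. The method reports the end of the last completed phase.

Let $s=\sqrt\kappa$, and let $D_k$ be the gain at the start of phase $k$. We claim that
$$D_k\ge\frac{2^k}{\rho_0s}-1-4\ln s. \tag{10}$$
This is clear for $k=0$. Suppose it holds at a multiple $k_0$ of $B$. Lemma 3(1) gives $s\ge\alpha$, and there are two cases.

- If $s\le2^{B+2}\alpha$, each phase $k\in[k_0,k_0+B)$ gains at least $2^{k+1}/(\rho_0s)-1$, by Lemma 2.
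- Otherwise, Lemma 3(2) gives $D_{k_0}\ge2^{k_0+B}/(\rho_0s)-1-4\ln s$.

In both cases (10) holds for all $k\le k_0+B$, which proves the claim.

During phase $k$ the time satisfies $t\le2^{k+2}$. So the slowdown is at most $4\rho_0\le264B$. The $j$-th measurement is taken after at least $2^{jB}$ gradients, which gives the stated count. ∎

### E.2 Proof of Theorem 5, Part 2

Let $J=\lfloor\ln n/(30\rho)\rfloor$, and assume $J\ge1$. Put $R=\lceil e^{9\rho}\rceil\le e^{10\rho}$ and $m_j=\lceil\sqrt n\rceil R^j$. Then $R\le n^{1/3}$ and $m_J\le n$.

Let $\mu_0$ be the average, over $0\le j<J$, of the uniform distributions on $2m_j+1$ equally spaced points from $1/2$ to $1$. Each point has mass at least $1/(3n^2)$, and $f_{\mu_0}\in\mathcal Q_2$. It suffices to show that on $f_{\mu_0}$, each time window $(m_j,m_{j+1}]$ contains a measurement with probability at least $1/2$.

Fix $m=m_j$. Let $\mathcal E$ be the set of seeds for which this window has no measurement. Suppose, for a contradiction, that $\Pr(\mathcal E)\ge1/2$.

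Let $z_0,\dots,z_{2m}$ be the points of grid $j$, and let $L_0,\dots,L_{2m}$ be their Lagrange polynomials. For $\lambda\in(0,1]$,
$$|L_k(\lambda)|\le\frac{(4m)^{2m}}{k!\,(2m-k)!}\le(4e)^{2m}\le e^{5m}.$$
Define
$$\mu_\lambda=\mu_0+e^{-6m}\Big(\delta_\lambda-\sum_kL_k(\lambda)\delta_{z_k}\Big).$$
Since $e^{-m}\le1/(3n^2)$, this is a probability measure with $\mu_\lambda\ge e^{-6m}\delta_\lambda$. It has the same moments as $\mu_0$ up to degree $2m$.

By Proposition 1, all answers up to time $m$ agree on $f_{\mu_0}$ and $f_{\mu_\lambda}$. On $\mathcal E$, the method therefore takes no measurement in the window on any $f_{\mu_\lambda}$. Its residual polynomial $P$ at time $Rm$ is then the same for every $\lambda$.

Let $2\le\kappa\le R^2$ and $\lambda\in[1/\kappa,1]$, so that $f_{\mu_\lambda}\in\mathcal Q_\kappa$. Proposition 1 and (1) give
$$\mathbb E\big[|P(\lambda)|\,\big|\,\mathcal E\big]\le2A\kappa^{p+1}e^{3m}\exp\Big(-\frac{Rm}{\rho\sqrt\kappa}\Big)\le\exp\Big(4m-\frac{Rm}{\rho\sqrt\kappa}\Big),$$
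provided $2An^{p+1}\le e^{\sqrt n}$. Apply Lemma 1 to the conditional law of $P$:
$$\pi Rm\ge\int_2^R\Big(\frac{Rm}{\rho s}-4m\Big)ds\ge Rm\Big(\frac{\ln(R/2)}\rho-4\Big)\ge4Rm.$$
This is a contradiction. Summing over the $J$ disjoint windows completes the proof. ∎
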